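# Complete and Decidable Refinement for Schematic Hybrid Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a complete axiomatization and a decision procedure for refinement between schematic hybrid programs in differential refinement logic dRL. These programs combine uninterpreted actions, guards and differential equations with evolution domains, over one state vector, by arbitrary choices, sequences and loops. Refinements may be placed under conjunctions, box modalities and safety assumptions. The uniform substitution calculus of Prebet and Platzer is shown to be incomplete for these formulas. It becomes complete with one more axiom, which says that time has no gaps. Validity is PSPACE-complete and independent of the dimension of the state. More formulas hold when differential equations are polynomial and guards are semialgebraic. One further law axiomatizes those, and the complexity stays the same.

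## 1 Introduction

Proofs about hybrid systems are expensive, so it pays to carry them over from one model to another. Differential refinement logic dRL [12] does this with formulas $\alpha\le\beta$, which say that every state reachable by the hybrid program $\alpha$ is also reachable by $\beta$. Prebet and Platzer [17] gave dRL a uniform substitution calculus. In such a calculus, a law of hybrid programs is a single formula whose differential equations, guards and actions are uninterpreted symbols. It is proved once and then instantiated for each system, for instance to justify a refactoring [18].

Which of these laws are true, and does the calculus prove them all? For discrete programs the answer is the completeness and decidability of Kleene algebra with tests (KAT) [10]. For differential equations, the dRL calculus adds five refinement axioms, without a completeness theorem. The decidability theorem of [17] concerns concrete programs with a single control loop. It needs loop-free controllers, one of them idempotent, and assumes that a safety property of the plant is decidable.

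This paper answers both questions for *schematic formulas*. They are built from refinements by conjunctions, box modalities and safety assumptions. Their programs have any control structure and any number of differential equations on a common state vector. All right-hand sides, predicates and actions are uninterpreted, so there is no arithmetic. For these formulas:

- The calculus of [17] is incomplete (Theorem 1), and one additional concrete axiom makes it complete, without an oracle (Theorem 2).
- Validity is PSPACE-complete (Theorem 3). Differential equations and their domains thus leave the complexity of KAT unchanged.
- Validity for all polynomial differential equations and semialgebraic guards is axiomatized by one further law and is also PSPACE-complete (Theorem 4).

The main challenge is that an evolution is not an atomic action. Another program can interrupt it at any real time, and a guard can change its truth value infinitely often along it, even densely. What can be said about such evolutions depends on the Dedekind completeness of the reals. The central step derives, from one axiom, a decomposition of every differential equation into finitely many kinds of pieces. On each piece the guards either stay constant or alternate more often than a given program can count. This reduces refinement to the inclusion of regular languages, with differential symbols treated exactly as in [17].

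## 2 Related Work

Kozen [9] proved Kleene algebra complete for regular languages. Kozen and Smith [10] extended this to KAT with hypotheses $\alpha=0$, and KAT is PSPACE-complete [3]. The present proof follows the method of reducing Kleene algebra with hypotheses to Kozen's theorem [4, 16]. In particular, Lemma 4 uses the known technique of adding shortcut transitions to an automaton [16, Sect. 3.3]. Höfner and Möller [8] and Foster, Huerta y Munive and Struth [5] use Kleene algebras to reason soundly about hybrid systems. No completeness theorem for the laws of uninterpreted differential equations in such an algebra appears in that work.

Differential dynamic logic dL has a relatively complete uniform substitution calculus [14]. Platzer and Tan [15] axiomatize invariants of concrete differential equations completely, using a real induction axiom for modalities. Recent refinement calculi treat ghost variables [18] and differential-algebraic programs [7]. The decidability theorem of [17] is incomparable with the one here: it allows arithmetic but restricts the control structure and the plant.

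Dense mixtures of labels on a linear order go back to Läuchli and Leonard [11] and are standard in the temporal logic of the reals [2]. The new axiom plays the role that Prior's axioms of Dedekind completeness play there [19]. Timed regular expressions [1] and the duration calculus [6] assume that signals change finitely often in bounded time. That assumption corresponds to Section 7.

## 3 The Schematic Fragment of dRL

### 3.1 Syntax

Fix a variable $x$ with differential symbol $x'$. It is a scalar for now, and Corollary 1 covers vectors. A *guard* $Q$ is a Boolean combination of formulas $p(x)$ with predicate symbols $p$.

**Definition 1 (Schematic programs and formulas).** With program constants $a$ and function symbols $f$, schematic programs and formulas are given by
$$\alpha,\beta,\gamma ::= a \mid\ ?Q \mid x':=f(x) \mid x'=f(x)\,\&\,Q \mid \alpha\cup\beta \mid \alpha;\beta \mid \alpha^*$$
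$$\phi,\psi ::= \alpha\le\beta \mid \phi\wedge\psi \mid [\alpha]\phi \mid [\gamma]\mathit{false}\to\phi .$$

Equivalence $\alpha=\beta$ is a conjunction of two refinements. A guard is a conclusion in the form $?\mathit{true}\le\ ?Q$. It is an assumption in the form $[?\neg Q]\mathit{false}$. Any conjunction of Hoare triples $P_i\to[\gamma_i]Q_i$ is an assumption too, namely $[\bigcup_i ?P_i;\gamma_i;?\neg Q_i]\mathit{false}$.

Write $E_f(Q)$, or just $E(Q)$, for $x'=f(x)\,\&\,Q$. Write $z_f$ for $x':=f(x)$ and $z_\bot$ for $?\mathit{true}$. A *register* $\rho$ is a function symbol or $\bot$. In calculations, juxtaposition stands for sequence and $+$ for choice. Further, $0$ is $?\mathit{false}$, $1$ is $?\mathit{true}$, and $\alpha^+$ is $\alpha\alpha^*$.

*Example 1 (Time-triggered control).* Let $x$ be the state vector of a car, including a clock. Let $b$ brake, $a$ accelerate and $c$ reset the clock. With a deadline $d$ and an event domain $e$, put
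$$\mathit{car}_T\equiv(b\ \cup\ ?p;a);c;E(d)\qquad \mathit{car}_E\equiv(b\ \cup\ ?q;a);c;E(e).$$
The passage between the time-triggered and the event-triggered model [12, 17] rests on the valid schematic formula
$$[\mathit{car}_T^*]\big((p\to q)\wedge[\mathit{car}_T]e\big)\to \mathit{car}_T^*\le \mathit{car}_E^* .$$

### 3.2 Semantics

The semantics is that of [17]. An interpretation gives each $f$ a smooth function, each $p$ an arbitrary set of reals, and each $a$ an arbitrary relation on states. In particular, $a$ may read $x'$. The program $E_f(Q)$ follows the solution of $x'=f(x)$ for some duration $\tau\ge0$, provided $Q$ holds at all times in $[0,\tau]$. It ignores the initial value of $x'$ and ends with $x'=f(x)$. The other operators have their usual relational meaning. A formula is *valid* if it holds in all states of all interpretations.

Only the finitely many symbols of a given formula matter. An *atom* is a truth assignment to its predicate symbols. Guards are identified with sets of atoms, and $s,t$ denote atoms.

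## 4 Proof Calculus

The *base calculus* consists of all axioms and rules listed in [17], including those of dL and the uniform substitution rule. As there, $x'$ is a variable to which the assignment axioms apply. Programs modulo provable equivalence form a KAT, ordered by provable refinement. Besides KAT and modal reasoning, the following axioms are used most:

| Name | Axiom |
|---|---|
| $[\le]$ | $\alpha\le\beta\to([\beta]\phi\to[\alpha]\phi)$ |
| $;$ | $\alpha\le\gamma\wedge[\alpha](\beta\le\delta)\to\alpha\beta\le\gamma\delta$ |
| det | $z_f\alpha\le z_f\beta\leftrightarrow[z_f](\alpha\le\beta)$ |
| ODE | $E_f(P)\le E_g(Q)\leftrightarrow[E_f(P)](x'=g(x)\wedge Q)$ |
| DW | $E(Q)=\ ?Q\,E(Q)\,?Q$ |
| DE | $E_f(Q)=E_f(Q)\,z_f$ |
| DX | $z_f\,?Q\le E_f(Q)$ |
| idemp | $E(Q)E(Q)=E(Q)$ |

For a schematic $\phi$, define a schematic formula $\phi^\rho$ that is equivalent to $[z_\rho]\phi$:
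$$(\alpha\le\beta)^\rho\equiv z_\rho\alpha\le z_\rho\beta,\qquad (\phi\wedge\psi)^\rho\equiv\phi^\rho\wedge\psi^\rho,$$
$$([\alpha]\phi)^\rho\equiv[z_\rho\alpha]\phi,\qquad ([\gamma]\mathit{false}\to\phi)^\rho\equiv[z_\rho\gamma]\mathit{false}\to\phi^\rho .$$

**Lemma 1 (Derived laws).** *The base calculus derives:*

1. $E(P)\le E(Q)$ *for* $P\subseteq Q$;
2. $z_gz_f=z_f$, $\ z_f\,?Q=\ ?Q\,z_f$ *and* $z_gE_f(Q)=E_f(Q)$;
3. $[\alpha]\mathit{false}\to\alpha\le\beta$;
4. $\phi^\rho\to[z_\rho]\phi$.

The proof (Appendix A) depends on the definition of the free variables of a refinement in [17].

The new axiom is one concrete formula, with predicate symbols $d,p,q,r$ applied to $x$:
$$\begin{aligned}E(d)\ \le\ \ &E(d\wedge(p\vee r));\ ?r;\ E(d\wedge(q\vee r))\\ \cup\ &E(d\wedge(p\vee\neg r));\ ?\neg r;\ E(d\wedge(q\vee\neg r))\\ \cup\ &E(d);\ ?\neg p;\ E(d);\ ?\neg q;\ E(d)\end{aligned}\tag{Ded}$$
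Unless a failure of $p$ is followed by a failure of $q$, an evolution has a cut point with $p$ before it and $q$ after it. Neither $p$ nor $q$ need hold at that point. But the point exists, so it satisfies $r$ or $\neg r$.

**Theorem 1 (Soundness and independence).** *Axiom (Ded) is valid and is not derivable in the base calculus.*

Independence holds because the base calculus stays sound when time ranges over a suitable countable field (Appendix A). From now on, $\vdash$ means derivability in the base calculus with (Ded).

## 5 Completeness for Schematic Formulas

### 5.1 Expansion of Differential Equations

Fix $f$ and a number $N\ge1$. For a nonempty set $T$ of atoms, let
$$V_T=\sum E(T)\,?t_1\,E(T)\cdots?t_k\,E(T),$$
where the sum ranges over all enumerations $t_1,\dots,t_k$ of $T$. This program stays in $T$ and visits all of $T$.

**Definition 2 (Letters and plans).** There are three kinds of *letters*, each denoting a program:

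- a *flow* $(s,f,T,t)$, with $T\neq\emptyset$, denotes $?s\;E_f(T\cup\{s\})\;V_T^N\;E_f(T\cup\{t\})\;?t$;
- a *jump* $(s,\rho,a,t)$ denotes $?s\;z_\rho\;a\;?t$;
- a *stop* $(s,\rho)$ denotes $?s\;z_\rho$.

The atom $s$ is the *source* and $t$ the *target*. A *plan* is a word of flows and jumps followed by one stop, in which each target is the next source. A jump or stop directly after a flow must have $\rho\ne\bot$.

**Lemma 2 (Expansion).** *For every $N\geq 1$ and every set $S$ of atoms,*
$$\vdash\ E_f(S)=\Big(\sum_{s,t\in S,\ \emptyset\ne T\subseteq S}(s,f,T,t)\Big)^+ .$$

Semantically, this is the compactness of a time interval: on either side of each instant, some set $T$ of atoms accumulates. The derivation (Appendix B) replaces compactness by a bounded number of cuts and a pigeonhole argument.

Kozen's theorem [9] says that an inclusion between the languages of two regular expressions holds in every Kleene algebra. A regular language $L$ over finitely many programs therefore has a *value* $\lfloor L\rfloor$, which is unique up to provable equivalence and monotone in $L$. Matrices over a Kleene algebra form a Kleene algebra. An automaton with initial vector $u$, transition matrix $M$ and accepting vector $v$ has value $u^\top M^*v$ [9].

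**Lemma 3 (Normal form).** *For each schematic program $\alpha$ and each $N$, there is a regular set $L$ of plans with $\vdash\alpha=\lfloor L\rfloor$.*

### 5.2 Covering and Blocking

An *automaton for* $\gamma$ is a nondeterministic finite automaton with value $\gamma$, labelled by program constants, tests, assignments $z_f$ and differential equations. The target of each transition $E_f(Q)$ must carry a loop with the same label. The position automaton of $\gamma$ with these loops added qualifies, since $E_f(Q)^+=E_f(Q)$. It has linearly many states.

A path *rests at $s$ with register $\rho$* if it has no program constant, $s$ satisfies all its tests and domains, and $\rho$ is the function symbol of its last assignment or differential equation. If it has neither, then $\rho=\bot$.

**Definition 3 (Covering and blocking).** A path *covers*

- $(s,\rho)$ if it rests at $s$ with register $\rho$;
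- $(s,\rho,a,t)$ if it is such a path followed by a transition $a$;
- $(s,f,T,t)$ if it has the form $w_0E_f(Q_0)\,w_1E_f(Q_1)\cdots w_mE_f(Q_m)$ with $m\ge1$. Here $w_0$ rests at $s$, each other $w_i$ rests at an atom of $T$, all $Q_i\supseteq T$, $s\in Q_0$ and $t\in Q_m$.

It covers a word if it splits into paths covering the letters. A path *enters* a letter if it rests at the source. It also enters a flow if it has the form above with the last $E_f(Q_m)$ omitted.

A program *covers* a word if an accepting path of its automaton does. It *blocks* a word if an accepting path splits into a path covering a prefix and a path entering the next letter.

These notions do not depend on $N$. Whenever letters are read as programs, $N$ is taken to be at least the number of states of each automaton involved.

**Lemma 4 (Provability of covering).** *Take an automaton for $\gamma$. Let $\gamma_j$ be its value when started in state $j$.*

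1. *The set $C_j$ of words covered by a path from an initial state to $j$ is regular, and $\vdash\lfloor C_j\rfloor\gamma_j\le\gamma$. In particular, the set $\mathrm{Cov}(\gamma)$ of words that $\gamma$ covers is regular, and $\vdash\lfloor\mathrm{Cov}(\gamma)\rfloor\le\gamma$.*
2. *The set $\mathrm{Blk}(\gamma)$ of words that $\gamma$ blocks is regular, and $\vdash[\gamma]\mathit{false}\to[\lfloor\mathrm{Blk}(\gamma)\rfloor]\mathit{false}$.*

### 5.3 Realizations

A plan is turned into an interpretation by laying it out along the real line. No variable other than $x,x'$ will change, so states are written as pairs $(x,x')$.

**Definition 4 (Realization).** Let $\pi=\ell_0\cdots\ell_n$ be a plan with sources $s_i$. An interpretation *realizes* $\pi$ if there are adjacent intervals $J_0<G_0<J_1<\dots<G_{n-1}<J_n$ and points $c_i\in J_i$ as follows.

1. The interval $J_i$ has a greatest element $b_i$ and satisfies $s_i$ throughout. The interval $G_i$ is open and possibly empty.
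2. All functions are nonnegative and have pairwise different values at each $c_i$. Put $\nu_{i,f}=(c_i,f(c_i))$ and $\nu_{i,\bot}=(c_i,-1)$.
3. If $\ell_i$ is a flow $(s_i,f,T,s_{i+1})$, then $f>0$ on $[c_i,c_{i+1}]$ and all other functions vanish on $\{b_i\}\cup G_i$. Only atoms of $T$ occur in $G_i$, each on a dense subset. If $G_i$ is empty, then $T=\{s_i\}$.
4. If $\ell_i$ is not a flow, all functions vanish at $b_i$.
5. Each jump $\ell_i=(s_i,\rho,a,s_{i+1})$ gives an $a$-transition from $\nu_{i,\rho}$ to $\nu_{i+1,\bot}$. Program constants have no other transitions from states with $x\ge c_0$.

The *initial state* is $\nu_{0,\bot}$. The *final state* is $\nu_{n,\rho}$, where $\ell_n=(s_n,\rho)$.

**Lemma 5 (Runs in realizations).** *Every plan $\pi$ has a realization. In each realization of $\pi$:*

1. *Every plan $\ell_0\cdots\ell_{k-1}(s_k,\rho)$ has a run from the initial state to $\nu_{k,\rho}$.*
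2. *A schematic program has a run from the initial to the final state iff it covers $\pi$.*
3. *A schematic program has some run from the initial state iff it blocks $\pi$.*

Hence covering and blocking of plans do not depend on the choice of automaton.

### 5.4 The Completeness Theorem

**Definition 5 (Refutation).** A plan $\pi$ *refutes*

- $\alpha\le\beta$ if $\alpha$ covers $\pi$ and $\beta$ does not;
- $\phi\wedge\psi$ if it refutes $\phi$ or $\psi$;
- $[\gamma]\mathit{false}\to\phi$ if it refutes $\phi$ and $\gamma$ does not block it;
- $[\alpha]\phi$ if $\pi=w\pi'$, where $\pi'$ refutes $\phi^\rho$ and $w(s,\rho)$ is a plan covered by $\alpha$. Here $s$ is the first source of $\pi'$ and $\rho$ is some register.

The recursion is on the number of connectives and boxes, which is the same for $\phi$ and $\phi^\rho$.

**Theorem 2 (Completeness).** *For a schematic formula $\phi$, the following are equivalent: $\phi$ is valid; no plan refutes $\phi$; $\vdash\phi$.*

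A refuting plan gives a countermodel by Lemma 5. If there is none, every plan in the normal form of a left-hand side is covered by the right-hand side or blocked by an assumption. Lemma 4 turns this inclusion of regular languages into a derivation. Full proofs for this section are in Appendix B.

## 6 Decidability of Refinement for Schematic Formulas

**Theorem 3 (Decidability).** *Validity of schematic formulas is PSPACE-complete.*

There are doubly exponentially many letters. However, a refuting plan needs only sets $T$ of linear size, so it can be guessed one letter at a time (Appendix C).

The restriction to safety assumptions cannot simply be dropped. For a finite monoid presentation with generators $a_j$ and relations $u_i=v_i$, consider
$$[(a_1\cup\dots\cup a_k)^*]\textstyle\bigwedge_i u_i=v_i\ \to\ u=v .$$
This formula is valid if $u=v$ holds in the monoid and fails on the Cayley graph otherwise. Allowing refinements as assumptions thus makes validity undecidable. So does allowing uninterpreted assignments to several variables [13].

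## 7 Polynomial Dynamics and Semialgebraic Guards

Call an interpretation *semialgebraic* if its functions are polynomials and its predicates are semialgebraic sets. Program constants remain arbitrary. In such an interpretation, guards change only finitely often along an evolution, which gives the law
$$E(p\vee q\vee r)\le\big(E(p\vee q)\cup E(q\vee r)\cup E(p\vee r)\big)^+ .\tag{Fin}$$
This law is not valid in dRL: take $f=1$ and let $p,q,r$ partition $\mathbb R$ into dense sets. So it cannot be an axiom of a uniform substitution calculus. A *derivation from (Fin)* may use its instances by guards as premises, but applies no substitution to formulas that depend on them.

**Theorem 4 (Semialgebraic completeness and decidability).** *A schematic formula is valid in all semialgebraic interpretations iff it has a derivation from (Fin) in the base calculus with (Ded). This property is PSPACE-complete. A formula without it has an invalid concrete instance whose functions are rational polynomials, whose predicates are finite unions of intervals, and whose actions are loop-free discrete programs.*

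The proof (Appendix C) restricts Section 5 to flows of the form $(s,f,\{s\},t)$.

**Corollary 1 (Dimension).** *Let $x$ be a vector of any finite dimension, with vector fields $f$ and predicates $p$ on vectors. The valid schematic formulas are the same as in dimension one. The same holds for validity in semialgebraic interpretations.*

## 8 Conclusion

The refinement laws of schematic hybrid programs under safety assumptions have a finite complete axiomatization and are decidable in polynomial space. Beyond the existing dRL calculus, they need only the fact that time has no gaps. For polynomial dynamics and semialgebraic guards, one further law accounts for finite variability.

The fragment treats different function symbols as unrelated. It remains open whether the results extend to assumptions that two vector fields agree on a region, or to guards known to be closed. A practical next step is a tactic that turns the automata constructions into proofs.

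## A Proofs for Section 4

*Proof (Lemma 1).* (1) By ODE it suffices to derive $[E_f(P)](x'=f(x)\wedge Q)$. This follows from DE, DW and the assignment axiom.

(2) The first two equations instantiate the axioms of [17] for merging assignments and for commuting them with tests.

For the third, let $\psi$ be the formula $z_gE_f(Q)=E_f(Q)$. In [17], a variable is free in a refinement iff it is free in one of the programs, or is bound in one without being must-bound in both. Here both programs must-bind $x'$ and neither has it free. So $x'$ is not free in $\psi$, and the assignment axiom gives $[z_g]\psi\leftrightarrow\psi$. By det, $[z_g]\psi$ follows from $z_gz_gE_f(Q)=z_gE_f(Q)$, which holds by the first equation.

(3) From $[\alpha]\mathit{false}$ we get $[\alpha](1\le0)$. Axiom (;) then gives $\alpha=\alpha1\le\alpha0=0\le\beta$.

(4) The case $\rho=\bot$ is immediate. Let $z=z_f$ and use induction on $\phi$. Refinements are handled by det, and conjunctions and boxes by modal reasoning. For an implication with assumption $H$, it suffices to derive $[z]H\vee[z]\neg H$.

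As $x'$ is not free in $[z]H$, the assignment axiom gives $\neg[z]H\to[z]\neg[z]H$. From $zz\le z1$, det gives $[z](z\le1)$, hence $[z](H\to[z]H)$ by $[\le]$. Together these yield $\neg[z]H\to[z]\neg H$. ∎

*Proof (Theorem 1).* *Validity.* Take an evolution in $d$ on $[0,\tau]$. If $p$ fails at some $t_1$ and $q$ fails at some $t_2\ge t_1$, the third alternative applies. Otherwise let
$$c=\inf\big(\{t\in[0,\tau] : p\text{ fails at }t\}\cup\{\tau\}\big).$$
Then $p$ holds on $[0,c)$. Each $t\in(c,\tau]$ is preceded by a failure of $p$, so $q$ holds at $t$. Cutting at $c$ gives the first alternative if $r$ holds there and the second if it does not.

*Independence.* Choose a countable real closed field $K\subset\mathbb R$ with the following property. A solution of a polynomial differential equation system with coefficients and initial values in $K$ takes values in $K$ at all times in $K$ where it exists. Such a field is obtained by closing $\mathbb Q$ under both requirements countably often.

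Modify the semantics as follows. Variables and quantifiers range over $K$. Function symbols denote polynomials over $K$. An evolution follows the real solution for a duration $\tau\in K$, and its domain is required only at times in $K\cap[0,\tau]$.

The base calculus is sound for this semantics:

- Real arithmetic holds because $K$ is real closed.
- The rules and the axioms without differential equations keep their soundness proofs. For uniform substitution, note that adjoint interpretations again assign polynomials over $K$.
- DW, DE, DX, idemp, the differential cut axiom and the solution axiom for constant right-hand sides follow directly from the definition.
- The differential ghost axiom holds by the closure property of $K$.
- In ODE and the differential invariant axiom, a box supplies equations or weak inequalities between continuous functions of time on $K\cap[0,\tau]$. They extend to $[0,\tau]$ by density, and the usual arguments apply.

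Now take $\xi\in(0,1)\setminus K$. Let $f=1$, $d=K$, $p=\{x<\xi\}$, $q=\{x>\xi\}$ and $r=\mathbb Q$. Consider the evolution from $0$ to $1$. The third alternative of (Ded) would have to move backwards. In the other two, the cut point lies in $K$, so a nonempty open interval separates it from $\xi$. The domain would force $r$, or $\neg r$, on all points of $K$ in that interval. This is impossible, because both are dense in $K$. So (Ded) fails. ∎

## B Proofs for Section 5

In calculations with programs, all inequalities are derivable ones. Tests can be dropped, since $?Q\le1$. Domains can be enlarged, and adjacent copies of $E(S)$ can be merged. These steps give, for nonempty $T,T'$:
$$V_T\le E(T),\qquad V_TV_{T'}\le V_{T\cup T'},\qquad V_T\le E(T)\,?t\,E(T)\quad(t\in T),\tag{1}$$
$$E(T')V_T\le V_T\quad\text{and}\quad V_TE(T')\le V_T\qquad(T'\subseteq T).\tag{2}$$

Two instances of (Ded) with $d=S$ are needed. Taking $p=q=\neg s$ and $r=s$ gives
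$$E(S)\le E(S\setminus\{s\})+E(S)\,?s\,E(S).\tag{3}$$
For disjoint two-element sets $P=\{s_1,s_2\}$ and $Q=\{s_3,s_4\}$, take $p=\neg P$, $q=\neg Q$ and $r=\{s_1,s_3\}$. This gives
$$E(S)\le E(S\setminus\{s_2\})E(S\setminus\{s_4\})+E(S\setminus\{s_1\})E(S\setminus\{s_3\})+E(S)\,?P\,E(S)\,?Q\,E(S).\tag{4}$$

A first consequence is
$$E(S)\le\sum_{\emptyset\ne T\subseteq S}V_T .\tag{5}$$
Indeed, apply (3) to every factor $E(S)$ in a word $E(S)\,?t_1\cdots?t_k\,E(S)$. Each resulting term is below $E(S\setminus\{s\})$, or below a word of the same form that contains the old tests and also $?s$. Doing this for each $s\in S$, starting from $E(S)$, gives $E(S)\le V_S+\sum_sE(S\setminus\{s\})$. Now (5) follows by induction on $|S|$, since $E(\emptyset)=0$ by DW.

*Proof (Lemma 2).* Write $E=E(S)$ and $V=V_S$, and let $B$ be the right-hand side. Each of its letters is below $E$, so $B\le E$. Also $BB\le B$. We prove $E\le B$ by induction on $|S|$. The case $S=\emptyset$ is clear.

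Call $V_T$ *small* if $\emptyset\ne T\subsetneq S$. By induction, $V_T\le E(T)\le B$ for such $T$. Put $J=B+V^2$. By (2), multiplying $J$ by a small element on either side gives a program below $J$.

*Step 1: one cut.* Call $(P,Q)$ *admissible* if $P=Q=\{s\}$ for some $s\in S$, or if $P,Q$ are disjoint two-element subsets of $S$. By (3) and (4),
$$E\le B+E\,?P\,M\,?Q\,E,\qquad\text{where } M\text{ is }1\text{ or }E .$$
Expand the two outer factors $E$ by (5). A term $V_T\,?P\,M\,?Q\,V_{T'}$ is $0$ by DW unless $T$ meets $P$ and $T'$ meets $Q$. It is below $V^2$ if $T=T'=S$, below $V_TE$ if $T\ne S$, and below $EV_{T'}$ if $T'\ne S$. Hence, with both sums over small elements,
$$E\le J+\sum_{T\cap P\ne\emptyset}V_TE+\sum_{T\cap Q\ne\emptyset}EV_T .\tag{6}$$

*Step 2: many cuts.* A *round* applies (6) to the remaining factor $E$ once for each admissible pair. After $6N$ rounds, $E$ is bounded by $J$ plus a finite sum of terms
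$$u_1\cdots u_{6N}\;E\;v_{6N}\cdots v_1 .\tag{7}$$
Here $u_j,v_j$ are the possibly empty products of small elements produced in round $j$. The *content* of such a product is the union of its index sets. Let $L_j,R_j$ be the contents of $u_j,v_j$.

For each admissible $(P,Q)$, either $L_j$ meets $P$ or $R_j$ meets $Q$. The singleton pairs show that $S\setminus L_j$ and $S\setminus R_j$ are disjoint. The other pairs then show that one of these two sets has at most one element.

*Step 3: each term (7) is below $J$.* Divide the rounds into three windows of $2N$ consecutive rounds. Each window has a left product and a right product. If two left products, or two right products, have content $S$, then the term is below $V^2$ by (1) and (2).

Otherwise, in some window neither product has content $S$. In that window, at least $N$ rounds have $|S\setminus L_j|\le1$, or at least $N$ have $|S\setminus R_j|\le1$. The cases are mirror images, so assume the first.

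Let $s\in S$ be outside the content of the left product, and put $T=S\setminus\{s\}$. This set is nonempty, since for $|S|=1$ there are no small elements and hence no terms (7). All rounds of the window have $L_j\subseteq T$, and at least $N$ have $L_j=T$. So the left product is below $V_T^N$.

These rounds have $s\in R_j$. So the right product contains a small factor $V_{T'}\le E(T')\,?s\,E(T')$. Everything between the left product and this test is below $E$. Each factor before the left product or after the test is below $B$. Thus the term is below $B^*\,V_T^N\,E\,?s\,B$. Since $S=T\cup\{s\}$, DW and idemp give
$$V_T^N\,E\,?s=\sum_{t\in T}(t,f,T,s)\le B .$$
So the term is below $B$. This proves $E\le B+V^2$.

*Step 4: from two visits to $N$.* Let $W$ be $V$ with each factor $E$ replaced by $B$. Then $W\le B$ and $W\le V$. Substituting $E\le B+V^2$ for each factor $E$ of $V$ gives $V\le W+V^2$, by (2). Hence
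$$V^j\le W^j+V^{j+1}\le B+V^{j+1}\qquad(j\ge1).$$
By iteration, $E\le B+V^{N+1}\le B+V^N$. Finally, $V^N=\sum_{s,t\in S}(s,f,S,t)\le B$. ∎

*Proof (Lemma 3).* Expand each differential equation of $\alpha$ by Lemma 2. A flow $\ell$ of $f$ satisfies $\ell=\ell z_f$ by DE. So $\alpha$ is the value of a finite automaton over tests, assignments $z_f$, program constants and flows. It can be chosen so that each flow leads to a nonaccepting state whose only outgoing transition is an assignment.

Write its matrix as $D+C$, where $D$ contains the tests and assignments. Then
$$\alpha=u^\top(D+C)^*v=u^\top(D^*C)^*D^*v .$$
By Lemma 1(2), the sums of stops $?s\,z_\rho$ form a finite semiring that contains all tests and assignments. So the entries of $D^*$ and of $D^*v$ are sums of stops. The entries of $D^*C$ are sums of jumps and flows. Indeed, $?s\,z_\rho\,a=\sum_t(s,\rho,a,t)$, and $?s\,z_\rho\,\ell$ equals $\ell$ or $0$ for a flow $\ell$.

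Thus $\alpha$ is the value of a regular set of words of flows and jumps followed by a stop. By the choice of automaton, a jump or stop after a flow has $\rho\ne\bot$. The words that are not plans lie in finitely many sets $\Sigma^*\ell\ell'\Sigma^*$, where $\Sigma$ is the set of letters and the target of $\ell$ differs from the source of $\ell'$. These sets have value $0$, so such words can be removed. ∎

*Proof (Lemma 4).* If $w$ rests at $s$ with register $\rho$, then $?s\,z_\rho\le w$ by DX and Lemma 1(2). So a stop or jump is below each path that covers it.

Suppose a path covers a flow $\ell=(s,f,T,t)$. If two of the $m$ states reached after $E_f(Q_0),\dots,E_f(Q_{m-1})$ coincide, delete the part between them. This gives a covering path $w$ with the same endpoints and $m\le N$. Let $w_i$ rest at $t_i$, with $t_0=s$. By (1), $V_T^N\le E(T)\,?t_1\cdots?t_m\,E(T)$. Therefore
$$\ell\ \le\ ?t_0\,E_f(Q_0)\,?t_1\,E_f(Q_1)\cdots?t_m\,E_f(Q_m)\ \le\ w .$$
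The last step uses $?t_i\,E_f(Q_i)=\ ?t_i\,z_\rho E_f(Q_i)\le w_iE_f(Q_i)$, where $\rho$ is the register of $w_i$.

(1) Let $M$ be the matrix of the automaton. Let $M'_{ij}$ be the sum of the letters covered by a path from $i$ to $j$. The automaton with matrix $M'$ recognizes the sets $C_j$. We have just shown $M'\le M^*$, so $M'^*\le M^*$. Hence
$$\lfloor C_j\rfloor\gamma_j\le(u^\top M^*)_j\,(M^*v)_j\le\gamma .$$
For accepting $j$ we have $1\le\gamma_j$, which gives the claim about $\mathrm{Cov}(\gamma)$.

(2) Suppose a path from $j$ to an accepting state enters $\ell$. We claim that $\vdash[\gamma_j]\mathit{false}\to[\ell]\mathit{false}$. If the path rests at the source $s$, then $?s\,z_\rho\le\gamma_j$, so $[\gamma_j]\mathit{false}$ implies $\neg s$. Otherwise, append $E_f(\mathit{true})$ to the path and argue as above. This gives $\ell\le\gamma_jE_f(\mathit{true})$, and the claim follows by $[\le]$.

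The set $\mathrm{Blk}(\gamma)$ is the union of the sets $C_j\,\ell\,\Sigma^*$ over all such pairs $j,\ell$. The result follows from the claim and part (1). ∎

*Proof (Lemma 5).* For existence, take $c_i=4i$, $J_i=[4i-1,4i+1]$ and $G_i=(4i+1,4i+3)$. Partition the interval $G_i$ of a flow into $|T|$ dense sets. Let $f$ be a smooth nonnegative function whose zero set consists of $b_n$ and the closures of those $G_i$ for which $\ell_i$ is not a flow of $f$. Scale the functions by positive constants so that they differ at each $c_i$.

(1) A flow $\ell_i$ can run from $x=c_i$ to $x=c_{i+1}$, since $f>0$ on that compact interval. The tests of $V_T^N$ can be met inside $G_i$ by density, or at $c_i$ if $G_i$ is empty. A jump or stop with $\rho\ne\bot$ sets $x'$ to the required value. One with $\rho=\bot$ does not follow a flow, so it starts with $x'=-1$.

The implications from right to left in (2) and (3) follow from (1), Lemma 4 and soundness.

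For the converses, take a run from the initial state along an accepting path. The value of $x$ never decreases, and by uniqueness no solution passes a zero of its function. So $x$ cannot leave $J_n$. For $i<n$, it leaves $J_i$ only by the program constant of a jump $\ell_i$ or along the function of a flow $\ell_i$.

Using the loops of the automaton, split each evolution that arrives in $J_{i+1}$ from the left at a point of $J_{i+1}$. The second part may have duration $0$. Cut the path at these points and after each program constant. Piece $i$ then starts in $J_i$. We show that it covers $\ell_i$ if it arrives in $J_{i+1}$, and enters $\ell_i$ otherwise.

Let $\ell_i=(s_i,f,T,s_{i+1})$. Call a step of the piece *moving* if it changes $x$ and does not stay in $J_i$. It is an evolution along $f$. Its domain includes $T$: either it traverses a subinterval of $G_i$, or $G_i$ is empty and it starts in $J_i$. The steps before the first moving step rest at $s_i$. That step starts in $J_i$, so its domain contains $s_i$. After a moving step that ends in $G_i$, the value of $x$ is constant until the next one. The steps in between thus rest at an atom of $T$. A step arriving in $J_{i+1}$ has $s_{i+1}$ in its domain. If it is the only moving step, repeat its transition by the loop to get $m=1$. This gives the form in Definition 3.

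Let $\ell_i$ be a jump or stop with register $\rho$. Apart from a final program constant, the piece stays in $J_i$. It therefore rests at $s_i$ with some register $\rho'$. Suppose this resting part ends in $\nu_{i,\rho}$, as it must before a program constant or at the final state. If $\rho'\ne\bot$, it ends with $x'=\rho'(c_i)$. If $\rho'=\bot$, it does not begin with the second part of a split evolution, so $x'=-1$ throughout. In both cases $\rho'=\rho$, by condition 2 of Definition 4.

So every run gives a blocking path, and a run to the final state gives a covering path. ∎

*Proof (Theorem 2).* Derivable formulas are valid, by [17] and Theorem 1.

*If $\pi$ refutes $\phi$, then $\phi$ fails at the initial state of every realization of $\pi$.* Use induction on $\phi$. Conjunctions are immediate, and refinements and assumptions are handled by Lemma 5(2) and 5(3). For $[\alpha]\psi$, let $\pi=w\pi'$ as in Definition 5, with $w$ of length $k$. By Lemmas 4(1) and 5(1), $\alpha$ reaches $\nu_{k,\rho}$. The same interpretation realizes $\pi'$ with initial state $\nu_{k,\bot}$. By induction $\psi^\rho$ fails there, so $\psi$ fails at $\nu_{k,\rho}$.

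*If no plan refutes $[\gamma]\mathit{false}\to\phi$, then this formula is derivable.* With $\gamma=0$, which blocks nothing, this completes the proof. Two observations are used.

- If $\vdash\alpha=\lfloor L\rfloor$ for a set $L$ of plans, then $\alpha$ covers each plan in $L$. This follows from soundness and Lemma 5(1) and 5(2).
- If $\rho\ne\bot$, a plan refuting $\psi^\rho$ does not begin with a jump or stop of register $\bot$. This follows by induction on $\psi$, since the relevant covering paths begin with $z_\rho$.

Use induction on $\phi$, for all $\gamma$ at once. Conjunctions are immediate. A further assumption $[\gamma']\mathit{false}$ is merged into $[\gamma\cup\gamma']\mathit{false}$.

Let $\phi$ be $\alpha\le\beta$, and take $L$ for $\alpha$ from Lemma 3. No plan in $L$ refutes the formula, so $L\subseteq\mathrm{Cov}(\beta)\cup\mathrm{Blk}(\gamma)$. Kozen's theorem and Lemma 4(1) give $\vdash\alpha\le\beta+\lfloor\mathrm{Blk}(\gamma)\rfloor$. Under the assumption $[\gamma]\mathit{false}$, the last summand refines $\beta$, by Lemmas 4(2) and 1(3).

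Let $\phi$ be $[\alpha]\psi$, and again take $L$ for $\alpha$. For each stop $(s,\rho)$, partition the regular set $\{w: w(s,\rho)\in L\}$ into finitely many regular classes. One class consists of the words that $\gamma$ blocks. The other words are grouped by the set $X=\{j: w\in C_j\}$, taken in the automaton for $\gamma$. It suffices to derive, for each nonempty class $Y$,
$$[\gamma]\mathit{false}\to[\lfloor Y\rfloor][?s;z_\rho]\psi .\tag{8}$$
For the blocked class this follows from Lemma 4(2).

For the class of $X$, put $\gamma_X=\sum_{j\in X}\gamma_j$. An automaton for it is that of $\gamma$ with initial states $X$. Suppose a plan $\pi'$ refuted
$$[\gamma_X\cup\ ?\neg s]\mathit{false}\to\psi^\rho .\tag{9}$$
Its first source is $s$, because $?\neg s$ does not block it. Pick $w\in Y$. By the two observations, $w\pi'$ is a plan and refutes $[\alpha]\psi$. Moreover, $\gamma$ does not block $w\pi'$. A blocking path would either block $w$, or cover $w$, reach a state in $X$ and block $\pi'$ from there. So $w\pi'$ refutes the original formula, a contradiction.

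By induction, (9) is derivable. Lemma 1(4) gives $\vdash[\gamma_X]\mathit{false}\to[?s;z_\rho]\psi$. Lemma 4(1) gives $\vdash\lfloor Y\rfloor\gamma_X\le\gamma$. Now (8) follows by $[\le]$ and the monotonicity of boxes. ∎

## C Proofs for Sections 6 and 7

*Proof (Theorem 3).* For programs built from program constants alone, validity of $\alpha\le\beta$ is the inclusion of regular expressions, which is PSPACE-hard [20].

For the upper bound, let $\pi$ refute $\phi$. Unfolding Definition 5 gives positive conditions, which require each flow of $\pi$ to be covered by exactly one designated program. It also gives negative conditions, which say that certain programs do not cover or block certain suffixes of $\pi$.

Consider a flow $(s,f,T,t)$ of $\pi$ and its positive covering path, shortened as in Lemma 4. Let $T_0\subseteq T$ consist of the atoms $t_1,\dots,t_m$ of that path, together with one atom of $T\setminus Q$ for each domain $Q$ in $\phi$ with $T\not\subseteq Q$. Then $T_0$ is nonempty and has linear size. The positive path still covers $(s,f,T_0,t)$. A domain in $\phi$ that includes $T_0$ also includes $T$. So any path that covers or enters the new letter also covers or enters the old one. Replacing $T$ by $T_0$ in every flow therefore preserves the refutation.

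A nondeterministic algorithm guesses such a plan letter by letter, along with the choices in Definition 5. It stores the current subformula, the last letter and one state of the current positive automaton. For each negative condition begun so far, it stores the set of states reachable by covering paths. Whether a path between two given states covers or enters a given letter is a graph reachability question of polynomial size. So refutability is in nondeterministic polynomial space. Savitch's theorem and Theorem 2 conclude the proof. ∎

*Proof (Theorem 4).* *Soundness.* A solution of a polynomial differential equation is analytic. On $[0,\tau]$, each polynomial in the solution thus vanishes identically or finitely often. So $[0,\tau]$ splits into finitely many points and open intervals with a constant atom. Cut the evolution at these points and at the midpoints of the intervals. Each piece meets at most two atoms. If the evolution stays in $p\vee q\vee r$, each piece therefore stays in one of the three smaller domains. This proves (Fin). The rules applied to its consequences preserve validity in a fixed interpretation.

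*Expansion.* Call flows $(s,f,\{s\},t)$ *simple*, and likewise plans whose flows are all simple. We have $V_{\{s\}}=E(\{s\})$. By DX, idemp and Lemma 1, a simple flow therefore equals $?s\,E(\{s,t\})\,?t$. From (Fin) we derive
$$E(S)=\Big(\sum_{s,t\in S}(s,f,\{s\},t)\Big)^+ .$$
Only $\le$ needs proof, and it is clear for $|S|\le1$. For $S=\{s,t\}$, split $E(S)$ by its first and last atom. The terms with different atoms are simple flows. By (3),
$$?s\,E(S)\,?s\ \le\ E(\{s\})+(?s\,E(S)\,?t)(?t\,E(S)\,?s),$$
and symmetrically for $t$. For $|S|\ge3$, apply (Fin) to a partition of $S$ into three nonempty sets and use induction. Hence Lemma 3 holds with simple plans, for derivations from (Fin).

*Realization.* For a simple plan, take $c_i=4i$, $J_i=(4i-2,4i+2]$ and $G_i=\emptyset$. Let
$$f(x)=k_f\prod_i(x-4i-2)^2,$$
where $i$ ranges over those indices in $\{0,\dots,n\}$ for which $\ell_i$ is not a flow of $f$. Choose positive rationals $k_f$ that separate the values at each $c_i$. Each predicate is a union of intervals $J_i$. A transition from $(c_i,v)$ to $(c_{i+1},-1)$ is the discrete program
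$$?(x=c_i);\ x:=x';\ ?(x=v);\ x:=c_{i+1};\ x':=-1 .$$
Each program constant is a finite choice of these. This is a semialgebraic realization and a concrete instance of the required kind.

*Conclusion.* Repeat the proof of Theorem 2 with simple plans and these realizations. Its first observation still holds, because derivations from (Fin) are sound in them. So either a simple plan refutes $\phi$, which gives an invalid concrete instance, or $\phi$ has a derivation from (Fin). The algorithm of Theorem 3, restricted to simple flows, decides which case holds. The lower bound is unchanged. ∎

*Proof (Corollary 1).* The derivations above use only KAT and modal reasoning, the axioms for refinement, the laws of Lemma 1, (Ded) and, for Theorem 4, (Fin). All of these hold for vectors, with (Fin) restricted to semialgebraic interpretations. So a formula that is valid in dimension one is valid in every dimension. Conversely, a realization extends to higher dimensions by acting on the first coordinate and keeping all other coordinates and their differential symbols at $0$. ∎
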